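# Minimax rates and deterministic predictors for multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-group agnostic learning, one predictor must compete on every group with the best hypothesis for that group. For binary classification, this paper determines the optimal per-group excess risk up to an absolute constant. The rate is a function of the VC dimensions of the groups and the hypotheses, the sample size, the confidence, the mass of the group, and the best risk on the group. A single deterministic classifier attains it on all groups at once. The underlying aggregation algorithm applies to every bounded loss.

## 1 Introduction

A model can be accurate on average and still fail where it matters most. A diagnostic classifier, for example, may score well overall while missing a rare and dangerous subtype of a disease (Oakden-Rayner et al., 2020). The important subpopulations are seldom known in advance, so it is natural to protect a large family of them.

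*Multi-group agnostic learning* (Rothblum and Yona, 2021) makes this goal precise. The learner receives a family $\mathcal G$ of possibly overlapping groups and a hypothesis class $\mathcal H$. It must return one predictor that is nearly as good, on each $g\in\mathcal G$, as the best member of $\mathcal H$ for $g$.

Tosh and Hsu (2022) showed that for finite classes, a randomized predictor achieves excess conditional risk
$$O\Big(\sqrt{\log(|\mathcal H||\mathcal G|/\delta)/n_g}\Big)$$
on every group, where $n_g$ is the group's share of the sample. Later work reaches VC classes (Sun et al., 2026) and deterministic predictors (Okoroafor, 2026), but leaves gaps between the upper and lower bounds. We address three remaining questions. First, which logarithmic factors are necessary? Second, how does the optimal rate improve on groups where $\mathcal H$ does well? Third, does determinism have any statistical price?

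### 1.1 Summary of results

Let $P(g)$ be the mass of $g$ and let $n_g=nP(g)$. Let $L(f\mid g)$ be the conditional risk of $f$ on $g$, and put $L_g=\min_{h\in\mathcal H}L(h\mid g)$. Write $d_G,d_H$ for the VC dimensions of $\mathcal G,\mathcal H$, and $\operatorname{Log}u=1+\log\max\{u,1\}$. Our main result is the following.

**Theorems 8 and 11 (Informal).** *For binary classification, there is an algorithm that returns a deterministic classifier $f$ such that, with probability $1-\delta$, every $g\in\mathcal G$ satisfies*
$$L(f\mid g)\le L_g+O\left(\sqrt{\frac{L_g\big(d_H+d_G\operatorname{Log}\frac1{P(g)L_g}+\operatorname{Log}\frac1\delta\big)}{n_g}}+\frac{d_H+d_G\operatorname{Log}\frac n{d_G}+\operatorname{Log}\frac1\delta}{n_g}\right).$$
*Wherever this bound is nontrivial, no learner improves it by more than a constant factor, even with a randomized predictor.*

In particular, the sample complexity of excess risk $\epsilon$ on all groups of mass at least $\gamma$ is
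$$\Theta\left(\frac{d_H+d_G\log(1/\gamma)+\log(1/\delta)}{\gamma\epsilon^2}\right).$$
There is no factor $\log(1/\epsilon)$. The factor $\log(1/\gamma)$ is necessary, and it multiplies only $d_G$.

This worst-case rate extends to the general losses considered by Tosh and Hsu.

**Corollary 5 (Informal).** *For any bounded loss whose loss class has pseudo-dimension $d_H$, one can learn a randomized predictor $Q$ such that, with probability $1-\delta$, every $g\in\mathcal G$ satisfies*
$$L(Q\mid g)\le L_g+O\left(\sqrt{\frac{d_H+d_G\operatorname{Log}(1/P(g))+\operatorname{Log}(1/\delta)}{n_g}}\right).$$

We also show that any randomized classifier can be made deterministic at a cost no larger than the optimal rate (Theorem 7). No assumption on the input space or its atoms is needed.

Apart from classical tools, we use one external result, the optimal single-group learner of Mathiasen, Qian and Zhivotovskiy (2026). It is used only in Theorem 8. Our results are statistical, and we do not claim that the algorithms are efficient.

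### 1.2 Related work

**Agnostic multi-group learning.** The finite-class bound of Tosh and Hsu (2022) builds on the reduction to sleeping experts of Blum and Lykouris (2020). For VC classes, Tosh and Hsu give a decision list algorithm with a cube-root rate, which Zhang et al. (2026) improve.

Sun et al. (2026) obtain fast rates under a group-wise Bernstein condition, an assumption we do not make. They also show that the factor $\sqrt{\log|\mathcal G|}$ cannot be improved in general. They handle VC classes by choosing representative groups from part of the sample, fitting a hypothesis to each, and aggregating. We use this construction too, for groups with very small error. On its own it pays the logarithm of the number of representatives, which can be of order $d_G\log n$, in the leading term.

Okoroafor (2026) studies the mass-weighted excess risk $\sup_gP(g)(L(f\mid g)-L_g)$. He gives an oracle-efficient learner that uses $\widetilde O((d_G+d_H)/\epsilon^2)$ examples, and he proves a lower bound of $\Omega((d_G+d_H+\log(1/\delta))/\epsilon^2)$. For conditional risks, his general upper bound is $\widetilde O((d_G+d_H)/(\gamma^2\epsilon^2))$. Our bounds meet his lower bound up to a constant and have the optimal dependence on $\gamma$, but they give up oracle efficiency.

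**The group-realizable setting.** When every $L_g$ is zero, Ardeshir et al. (2026) obtain rates of order $\log n/n$ for VC classes. Bergam et al. (2026) state a bound with no logarithm on the hypothesis term, and they show that a $\log n$ is needed in general. Their bound uses the dimension of $\mathcal H$ restricted to the groups, which can be smaller than $d_H$. Our bound has the same shape at $L_g=0$, and we do not claim that endpoint as new.

**Derandomization.** Larsen et al. (2024), Noarov and Roth (2026) and Okoroafor (2026) round a randomized predictor at random and treat heavy inputs separately, using estimates of their label distributions. This loses logarithmic factors. We also round cell by cell, but we replace the two cases by a single Neyman–Pearson test.

**Aggregation and optimal agnostic learning.** Our weight update is ML-Prod (Gaillard et al., 2014). Our conversion to population risk is in the spirit of Wintenberger (2017). Arranging experts along a chain of nets goes back to Cesa-Bianchi and Lugosi (1999); see also Gaillard and Gerchinovitz (2015). The idea of exploiting the region where near-optimal classifiers disagree comes from Hanneke et al. (2024). Our lower bound uses the classical method of independent random signs (Devroye et al., 1996, Chapter 14).

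### 1.3 Paper outline

Section 2 fixes notation and collects standard tools. Section 3 gives the aggregation algorithm and the bound for general losses. Section 4 removes randomization. Section 5 gives the optimal rate for classification and the matching lower bound. The appendix contains the proofs.

## 2 Setting and notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be a loss. For a possibly randomized predictor $f$, let $\ell_f(x,y)$ be its expected loss on $(x,y)$. We identify a group with its indicator and write
$$R(f;g)=\mathbb E[g(x)\ell_f(x,y)]=P(g)L(f\mid g),\qquad \lambda_g=\min_{h\in\mathcal H}R(h;g)=P(g)L_g.$$
Statements about conditional risks concern groups of positive mass. We assume that these minima are attained and that the usual measurability conditions hold.

The integers $d_G,d_H\ge1$ bound the VC dimension of $\mathcal G$ and the pseudo-dimension of $\{\ell_h:h\in\mathcal H\}$. By *classification* we mean $\mathcal Y=\mathcal Z=\{-1,+1\}$ with the zero-one loss. In that case the pseudo-dimension is the VC dimension of $\mathcal H$.

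Throughout, $\delta\in(0,1/2]$, and $O(\cdot)$ hides only absolute constants. Our algorithms may use internal randomness. We describe them as using a constant number of independent *blocks* of $n$ examples, and we prove failure probability $O(\delta)$. Rescaling $n$ and $\delta$ by constants gives the stated results.

### 2.1 Complexity terms

Define
$$K(u)=d_H+d_G\operatorname{Log}\tfrac1u+\operatorname{Log}\tfrac1\delta,\qquad \Gamma=d_G\operatorname{Log}\tfrac n{d_G}+\operatorname{Log}\tfrac1\delta,\qquad K_n=d_H+\Gamma .$$
We use the following elementary facts, reading $u\operatorname{Log}(b/u)$ as $0$ at $u=0$:
$$\operatorname{Log}(uv)\le\operatorname{Log}u+\operatorname{Log}v,\qquad \operatorname{Log}u\le1+\sqrt u,\qquad u\mapsto u\operatorname{Log}(b/u)\text{ is nondecreasing}.\tag{1}$$
The first two give, for all $d,b,\sigma>0$,
$$d\operatorname{Log}(nb/d)\le d\operatorname{Log}(b/\sigma)+d+\sqrt{n\sigma d}.\tag{2}$$

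### 2.2 Finite approximations

**Lemma 1.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. Let $\mu$ be a probability measure.*

*(a) Every subset of $\mathcal F$ with pairwise $L_1(\mu)$-distances above $s$ has log-cardinality $O(d\operatorname{Log}(1/s))$. Hence $\mathcal F$ has a partition into $\exp O(d\operatorname{Log}(1/s))$ parts of diameter at most $s$.*

*(b) From $k\ge1$ independent draws from $\mu$, one can select $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|\le d\operatorname{Log}(k/d)$. With probability $1-\delta$, each member of $\mathcal F$ is within $L_1(\mu)$-distance $O\big((d\operatorname{Log}(k/d)+\operatorname{Log}(1/\delta))/k\big)$ of $\mathcal F_0$.*

*(c) Let $\hat m$ be the average of $n$ i.i.d. variables in $[0,2]$ with mean $m$. With probability $1-2e^{-t}$, both $m\le2\hat m+C_0t/n$ and $\hat m\le2m+C_0t/n$ hold, where $C_0\ge1$ is an absolute constant.*

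Applying (b) to $\mathcal G$ on one block gives a finite set $\mathcal G_0\subseteq\mathcal G$. With probability $1-\delta$,
$$\log|\mathcal G_0|+\operatorname{Log}\tfrac1\delta\le\Gamma,\qquad\text{and each }g\in\mathcal G\text{ has some }g_0\in\mathcal G_0\text{ with }P(g\triangle g_0)=O(\Gamma/n).\tag{3}$$
Replacing $g$ by its *representative* $g_0$ changes $P(g)$, $\lambda_g$ and every $R(f;g)$ by $O(\Gamma/n)$.

By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), with probability $1-\delta$ every $g$ contains at most $2n_g+O(\Gamma)$ training examples. Our upper bounds in terms of $d_G$ therefore also hold with the observed count in place of $n_g$, which is the form used by Tosh and Hsu.

## 3 A tree of sleeping experts

An *expert* is a pair $a=(g,h)$ consisting of a set $g\subseteq\mathcal X$ and a predictor $h$. The distance between two experts is
$$\rho\big((g,h),(g',h')\big)=\mathbb E\big[\,|g-g'|+|g\ell_h-g'\ell_{h'}|\,\big].$$
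Let $N(A,s)$ be the least number of parts in a partition of $A$ into sets of $\rho$-diameter at most $s$.

A *family* is a triple $(A,\sigma,K)$, where $A$ is a finite nonempty set of experts, $\sigma>0$ and $K\ge1$. It is *regular* if
$$\text{(R1)}\ \ \log N(A,2^{-k}\sigma)\le K(k+1)\ \text{ for all integers }k\ge0,\qquad\text{(R2)}\ \ \log|A|\le K+\sqrt{n\sigma K}.$$
Regularity depends on $\mathcal D$. The algorithm does not need to know which families are regular.

> **Algorithm 1: Chained sleeping experts**
>
> **Input:** a finite list of families and two fresh blocks.
>
> 1. For each family $(A,\sigma,K)$, replace $\sigma$ by $\max\{\sigma,K/n\}$. Put $\varepsilon=\sqrt{\sigma K/n}$ and $s_k=2^{-k}\sigma$. Let $k^*$ be the least $k\ge0$ with $s_k\le\varepsilon$.
> 2. Let $\hat\rho$ be the empirical version of $\rho$ on the first block. For $0\le k\le k^*$, let $A_k$ be a maximal subset of $A$ with pairwise $\hat\rho$-distances above $(2+10C_0)s_k$. Create one level-$k$ node for each member of $A_k$.
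> 3. Attach each level-$(k+1)$ node to a $\hat\rho$-nearest level-$k$ node of its family. Attach the level-$0$ nodes of all families to a common root. The level-$k^*$ nodes are the *leaves*. Delete all other nodes that have no leaf below them.
> 4. Give each level-$k$ node $v$ the rate $\eta_v=\frac18\sqrt{K/(ns_k)}$ and the initial weight $w_v=\pi_v:=e^{-K}2^{-k-1}/|A_k|$.
> 5. For each example $z_t=(x_t,y_t)$ of the second block:
>    - Let $\mu_{t,v}$ be the law of the leaf reached from $v$ by repeatedly moving to a child $v'$ with probability proportional to $\eta_{v'}w_{v'}$.
>    - Define $Q_t(x)$ as follows. Draw $(g,h)\sim\mu_{t,\mathrm{root}}$ conditioned on $g(x)=1$, and predict $h(x)$. If no leaf has $g(x)=1$, use a fixed default prediction.
>    - For an expert $a=(g,h)$, let $r_{t,a}=g\cdot(\ell_{Q_t}-\ell_h)$. For a node $v$, let $r_{t,v}=\mathbb E_{a\sim\mu_{t,v}}r_{t,a}$.
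>    - For each non-root $v$, let $u_{t,v}=r_{t,v}-r_{t,\mathrm{parent}(v)}$, and multiply $w_v$ by $1+\eta_vu_{t,v}(z_t)$.
>
> **Output:** the uniform mixture $Q$ of $Q_1,\dots,Q_n$.

Only the root predicts. The other nodes average regrets, with weights that do not depend on the current input. The regret of a node therefore stays close in $L_1$ to that of its parent, even though the experts below them are awake on different sets. This is what allows chaining.

**Theorem 2.** *Suppose the input families satisfy $\sum e^{-K}\le\delta$. With probability $1-3\delta$, the following holds for every regular input family $(A,\sigma,K)$ and every $(g,h)\in A$ with $R(h;g)\le\sigma$:*
$$R(Q;g)\le R(h;g)+O\big(\sqrt{\sigma K/n}+K/n\big).$$

Families with a single expert are always regular. This gives a first-order form of the usual finite reduction.

**Corollary 3.** *Given $M$ experts $(g_i,h_i)$, let $K=\log M+\operatorname{Log}(1/\delta)$. Using one more block, one can form families with $\sum e^{-K}\le\delta/2$ such that, with probability $1-O(\delta)$,*
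$$R(Q;g_i)\le R(h_i;g_i)+O\big(\sqrt{R(h_i;g_i)K/n}+K/n\big)\quad\text{for all }i.$$
*This remains true if further families with $\sum e^{-K}\le\delta/2$ are added to the input.*

Taking the experts $\mathcal G\times\mathcal H$ recovers the finite-class theorem of Tosh and Hsu.

### 3.1 Sample complexity

For infinite classes, we use one family for each dyadic scale of group mass and of risk.

**Theorem 4.** *For any loss with values in $[0,1]$, there is an algorithm that returns a randomized predictor $Q$ such that, with probability $1-\delta$, every $g\in\mathcal G$ satisfies*
$$L(Q\mid g)\le L_g+O\left(\sqrt{\frac{L_g\big(d_H\operatorname{Log}\frac1{L_g}+d_G\operatorname{Log}\frac1{\lambda_g}+\operatorname{Log}\frac1\delta\big)}{n_g}}+\frac{d_H\operatorname{Log}\frac{n_g}{d_H}+\Gamma}{n_g}\right).$$

**Corollary 5.** *On the same event, $L(Q\mid g)\le L_g+O\big(\sqrt{K(P(g))/n_g}\big)$ for all $g\in\mathcal G$. In particular,*
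$$\sup_{g\in\mathcal G}P(g)\big(L(Q\mid g)-L_g\big)\le O\Big(\sqrt{(d_H+d_G+\operatorname{Log}(1/\delta))/n}\Big).$$

If the loss is convex in the prediction, Jensen's inequality lets us replace $Q$ by its mean, which is deterministic. For finite classes, we can concatenate the two lists of families. One predictor then satisfies both Theorem 4 and Corollary 3.

## 4 Deterministic predictors

We now turn to classification. Rounding $Q$ with independent coins preserves its risk in expectation, but it can fail badly at a heavy input. Predicting the empirical majority works at heavy inputs, but at light ones it discards what $Q$ has learned. Algorithm 2 uses fresh labels as the coin.

> **Algorithm 2: Rounding by testing**
>
> **Input:** a randomized classifier $Q$ and two fresh blocks.
>
> 1. Construct $\mathcal G_0$ from the first block. Round $q(x)=\Pr(Q(x)=+1)$ down to a multiple of $1/n$.
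> 2. Partition $\mathcal X$ into finitely many *cells*, according to the value of $q$ and membership in each group of $\mathcal G_0$.
> 3. Draw $M\sim\mathrm{Poisson}(n/2)$ and keep the first $M$ examples of the second block. If $M>n$, return any classifier.
> 4. Suppose a cell contains $N$ kept examples, of which $T$ are labeled $-1$. Draw an independent uniform $\zeta\in[0,1]$ and set
> $$U=\Pr\big(\mathrm{Bin}(N,\tfrac12)<T\big)+\zeta\Pr\big(\mathrm{Bin}(N,\tfrac12)=T\big).$$
>
> **Output:** the classifier $f$ that equals $+1$ on the cells with $U\le q$ and $-1$ on the others.

Step 4 is the Neyman–Pearson test of level $q$. If the labels in a cell are unbiased, $U$ is uniform and the rule is ordinary random rounding. Any bias moves $U$ in the helpful direction. The next lemma quantifies this. In it, $Q$ denotes the rounded classifier, and all $M$ examples are assumed available.

**Lemma 6.** *For each cell $\omega$ there is a mean-zero variable $Z_\omega$, determined by the value of $f$ on $\omega$, such that $Z_\omega\ge R(f;\omega)-R(Q;\omega)$ and*
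$$\mathbb E\,e^{sZ_\omega}\le\exp\big(64s^2R(Q;\omega)/n\big)\quad\text{for all }|s|\le n/64.$$

The actual change in risk can be very negative. The dominating variable $Z_\omega$ is concentrated on both sides, so it can be chained over the groups.

**Theorem 7.** *For any randomized classifier $Q$, with probability $1-O(\delta)$ the output of Algorithm 2 satisfies, for every $g\in\mathcal G$,*
$$R(f;g)\le R(Q;g)+O\left(\sqrt{\frac{R(Q;g)\big(d_G\operatorname{Log}\frac1{R(Q;g)}+\operatorname{Log}\frac1\delta\big)}{n}}+\frac\Gamma n\right).$$

## 5 The optimal rate for classification

For classification, both logarithms that multiply $d_H$ in Theorem 4 can be removed.

**Theorem 8.** *For classification, there is an algorithm that returns a deterministic classifier $f$ such that, with probability $1-\delta$, every $g\in\mathcal G$ satisfies*
$$L(f\mid g)\le L_g+O\left(\sqrt{\frac{L_gK(\lambda_g)}{n_g}}+\frac{K_n}{n_g}\right).$$

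The proof distinguishes two regimes, and the algorithm need not know which one a group is in. When $\lambda_g$ is polynomially small, $K(\lambda_g)$ is large enough to pay for a union bound over $\mathcal G_0$. It then suffices to aggregate the outputs of the following learner.

**Theorem 9 (Mathiasen, Qian and Zhivotovskiy, 2026, Theorem 1).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $\delta\in(0,1/2]$. There is a learner with the following guarantee. Given $k$ i.i.d. examples from any distribution on which the best risk in $\mathcal H$ is $L^*$, with probability $1-\delta$ it returns a classifier of risk at most*
$$L^*+O\Big(\sqrt{L^*(d+\log(1/\delta))/k}+(d+\log(1/\delta))/k\Big).$$

For larger $\lambda_g$ the union bound is too expensive. We show instead that the hypotheses worth competing with form a class of small entropy.

For a finite class $\mathcal F$ of classifiers, let $\mathcal F^{[m]}$ consist of all classifiers
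$$(\cdots((h_0\circ_1h_1)\circ_2h_2)\cdots)\circ_ih_i,$$
where $0\le i\le m$, each $h_j\in\mathcal F$, and each $\circ_j$ is the pointwise maximum $\vee$ or minimum $\wedge$. Then $|\mathcal F^{[m]}|\le(2|\mathcal F|)^{m+1}$.

**Lemma 10.** *Fix a group $g$ and an integer $m\ge1$, and let $r=\min_{f\in\mathcal F^{[m]}}R(f;g)$. Let $V\subseteq\mathcal F$ be nonempty, with $R(h;g)\le r+\theta$ for all $h\in V$. Put $b=2r+2(m+1)\theta$. Then there are $h_0\in V$ and $E\subseteq g$ such that $P(E)\le b$ and*
$$\Pr\big(x\in g\setminus E,\ h(x)\ne h_0(x)\big)\le b/m\quad\text{for all }h\in V.$$

Thus hypotheses that no short combination beats must nearly agree outside one small region.

### 5.1 A matching lower bound

**Theorem 11.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $n,d_G,d_H\ge1$, $\delta\in(0,\delta_0]$, $\gamma\in(0,\frac12]$ and $L\in[0,\frac12]$. There are classes $\mathcal G,\mathcal H$ of VC dimensions at most $d_G,d_H$ such that every learner fails on some distribution in this sense: with probability at least $\delta$, some $g\in\mathcal G$ has $P(g)=\gamma$, $L_g\le L$, and*
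$$L(f\mid g)\ge L_g+c\min\left\{1,\ \sqrt{\frac{LK(\gamma L)}{n\gamma}}+\frac{K_n}{n\gamma}\right\}.$$
*The learner's output $f$ may be a randomized classifier.*

**Corollary 12.** *Let $\gamma\le1/2$, and let $\epsilon,\delta$ be below a small absolute constant. Consider the requirement that, with probability $1-\delta$, $L(f\mid g)\le L_g+\epsilon$ on all groups of mass at least $\gamma$. For classification, its sample complexity in the worst case over classes of dimensions at most $d_G,d_H$ is*
$$\Theta\left(\frac{d_H+d_G\log(1/\gamma)+\log(1/\delta)}{\gamma\epsilon^2}\right),$$
*for deterministic and randomized classifiers alike.*

## 6 Discussion and open problems

These results settle the minimax rate of multi-group classification in terms of the two VC dimensions. Several questions remain.

**Computation.** Our algorithms enumerate large nets. Can the exact rate be attained with polynomially many calls to an optimization oracle, as in the model of Okoroafor (2026)?

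**General losses.** We do not know whether the logarithms on $d_H$ in Theorem 4 are necessary for general losses. We also do not know whether Theorem 7 extends to all nonconvex losses.

**Simplicity.** Our predictors are not decision lists. The question of Tosh and Hsu, whether an algorithm as simple as their decision list learner can be optimal, is not answered here.

## References

- N. Ardeshir, S. Deng, D. Hsu, J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.
- N. Bergam, S. Deng, D. Hsu. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208, 2026.
- A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
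- N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Annals of Statistics, 1999.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.
- P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combinatorial Theory A, 1995.
- K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS, 2024.
- M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
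- L. Oakden-Rayner, J. Dunnmon, G. Carneiro, C. Ré. Hidden stratification causes clinically meaningful failures in machine learning for medical imaging. CHIL, 2020.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.
- H. Sun, E. Chzhen, L. Ganassali, G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022. arXiv:2112.12181.
- O. Wintenberger. Optimal learning with Bernstein online aggregation. Machine Learning, 2017.
- L. Zhang, D. Hsu, S. Balakrishnan. ShakyPrepend: a multi-group learner with improved sample complexity. arXiv:2603.07319, 2026.

## A Missing proofs from Section 2

### A.1 Proof of Lemma 1

Part (a) follows from the packing bound $e(d+1)(2e/s)^d$ for $s\le1$ (Haussler, 1995). To obtain the partition, assign each function to a nearest member of a maximal $s/2$-separated set. Part (c) follows from Bernstein's inequality, since the variance is at most $2m$.

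For (b), attach an independent uniform mark $u\in[0,1]$ to each draw. The sets $S_\phi=\{(z,u):\phi(z)>u\}$ have VC dimension at most $d$, and $S_\phi\triangle S_{\phi'}$ has probability $\mathbb E|\phi-\phi'|$. Keep one function for each pattern that these sets induce on the marked sample. Sauer's lemma gives the size bound.

The class of symmetric differences has at most $\Pi=\exp(2d\operatorname{Log}(2k/d))$ patterns on $2k$ points. By the $\epsilon$-net theorem (Blumer et al., 1989), for $s\ge8/k$ the sample misses some symmetric difference of mass above $s$ with probability at most $2\Pi\,2^{-sk/2}$. The sample does miss the symmetric difference of a function and its representative. Solving for $s$ proves (b). ∎

### A.2 Two inequalities

Suppose $\kappa$ is nonincreasing, $u\kappa(u)$ is nondecreasing, and $\kappa(B/n)\le B$. Then
$$u=O(\lambda+B/n)\quad\Longrightarrow\quad\sqrt{u\kappa(u)/n}=O\big(\sqrt{\lambda\kappa(\lambda)/n}+B/n\big).\tag{4}$$
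Indeed, let $v=\max\{\lambda,B/n\}$ and $u\le Cv$ with $C\ge1$. Then $u\kappa(u)\le Cv\kappa(Cv)\le Cv\kappa(v)$. By (1), this applies to $\kappa=K$ and $B=K_n$.

For any set $\bar g$, the triangle inequality gives
$$\rho\big((g_1,h_1),(g_2,h_2)\big)\le2P(g_1\triangle\bar g)+2P(g_2\triangle\bar g)+\mathbb E\big[\bar g\,|\ell_{h_1}-\ell_{h_2}|\big].\tag{5}$$

## B Missing proofs from Section 3

### B.1 Proof of Theorem 2

After Step 1, every family has $K/n\le\varepsilon\le\sigma$ and $s_k\ge\varepsilon/2$ for $k\le k^*$. Hence $\eta_v\le1/4$ for all $v$. A regular family still satisfies (R1), and it has $\log|A|\le2n\varepsilon$. It suffices to bound the excess by $O(\varepsilon)$.

**The tree.** For each regular family, apply Lemma 1(c) to all pairs of its experts, with $t=2\log|A|+K\le5n\varepsilon$. With probability $1-2\delta$, in all regular families,
$$\rho\le2\hat\rho+5C_0\varepsilon\qquad\text{and}\qquad\hat\rho\le2\rho+5C_0\varepsilon.$$
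Condition on this event, and fix a regular family.

If $\rho\le s_k$, then $\hat\rho\le(2+10C_0)s_k$. So $|A_k|\le N(A,s_k)$, and (R1) gives $\log(1/\pi_v)\le3K(k+1)$ at level $k$.

By maximality, every expert of $A$ is within $\rho$-distance $O(s_k)$ of its $\hat\rho$-nearest member of $A_k$. Summing along paths, the leaves below a level-$k$ node have diameter $O(s_k)$. Also, every expert of $A$ is within $O(\varepsilon)$ of a leaf.

**One edge.** Since $|u_{t,v}|\le2$, the weights stay positive. The regret of a parent is the average of its children's regrets, with weights proportional to $\eta_vw_v$. Hence $\sum\eta_vw_vu_{t,v}=0$ over the children of any node, and their total weight never changes. Since $\sum_v\pi_v\le\delta\le1$, we always have $w_v\le1$. Therefore
$$\prod_{t=1}^n\big(1+\eta_vu_{t,v}(z_t)\big)\le1/\pi_v.\tag{6}$$

The function $u_{t,v}$ is determined before $z_t$ is seen. Let $\mathbb E_z$ denote expectation over a fresh example. For $|s|\le1/2$ we have $(1+s)^{-1}\le1-s+2s^2$. It follows that the partial products of
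$$\prod_{t=1}^n\frac{\exp\big(\eta_v\mathbb E_zu_{t,v}-2\eta_v^2\mathbb E_zu_{t,v}^2\big)}{1+\eta_vu_{t,v}(z_t)}$$
form a nonnegative supermartingale started at $1$. By Markov's inequality, the full product is at most $1/\pi_v$ with probability at least $1-\pi_v$. Combine this with (6) and take a union bound. With probability $1-\delta$, every non-root node satisfies
$$\frac1n\sum_t\mathbb E_zu_{t,v}\le\frac{2\eta_v}n\sum_t\mathbb E_zu_{t,v}^2+\frac{2\log(1/\pi_v)}{n\eta_v}.\tag{7}$$

**One path.** Let $a=(g,h)$ be a leaf of the family with $R(h;g)=O(\sigma)$. Let $v_0,\dots,v_{k^*}$ be its path from level $0$. The definition of $Q_t$ makes $r_{t,\mathrm{root}}$ identically zero. Therefore
$$\Delta:=R(Q;g)-R(h;g)=\frac1n\sum_t\mathbb E_zr_{t,a}=\sum_{k=0}^{k^*}\frac1n\sum_t\mathbb E_zu_{t,v_k}.$$

Any two experts satisfy $\mathbb E_z|r_{t,a'}-r_{t,a''}|\le\rho(a',a'')$. For $k\ge1$, both $r_{t,v_k}$ and $r_{t,v_{k-1}}$ are averages over leaves below $v_{k-1}$, with weights that do not depend on $z$. Thus
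$$\mathbb E_zu_{t,v_k}^2\le2\,\mathbb E_z|u_{t,v_k}|=O(s_k).$$
For $k=0$ we have $u_{t,v_0}=r_{t,v_0}\in[-1,1]$, so
$$\mathbb E_zu_{t,v_0}^2\le\mathbb E_z|r_{t,a}|+O(\sigma)\le R(Q_t;g)+R(h;g)+O(\sigma).$$
The average of the right side over $t$ is $\Delta+O(\sigma)$. Summing (7) along the path gives
$$\Delta\le2\eta_{v_0}\Delta+O\Big(\sum_{k\ge0}(k+1)\sqrt{s_kK/n}\Big)=2\eta_{v_0}\Delta+O(\varepsilon).$$
Since $2\eta_{v_0}\le1/2$, we get $\Delta\le O(\varepsilon)$.

Finally, any $(g,h)\in A$ with $R(h;g)\le\sigma$ is within $O(\varepsilon)$ of a leaf $(g',h')$. That leaf has $R(h';g')=O(\sigma)$, and the two excess risks differ by $O(\varepsilon)$. ∎

### B.2 Proof of Corollary 3

Let $\hat R_i$ be the empirical value of $R(h_i;g_i)$ on a fresh block, and put $\sigma_i=2\hat R_i+C_0K/n$. By Lemma 1(c), with probability $1-\delta$ all $i$ satisfy
$$R(h_i;g_i)\le\sigma_i\le4R(h_i;g_i)+3C_0K/n.$$
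The families $(\{(g_i,h_i)\},\sigma_i,K)$ are regular, and $Me^{-K}=\delta/e$. Apply Theorem 2. ∎

### B.3 Proof of Theorem 4

**The families.** Construct $\mathcal G_0$ from the first block. For $g\in\mathcal G_0$, let $N_g$ be the number of examples of the second block that lie in $g$. Keep only the groups with $N_g\ge2C_0\Gamma$. By Lemma 1(c), with probability $1-\delta$, every discarded group has $P(g)\le5C_0\Gamma/n$, and every kept group has
$$N_g/4\le nP(g)\le3N_g.$$
For a kept group, let $\gamma_g$ be the least power of two that is at least $\min\{1,3N_g/n\}$. Then $P(g)\le\gamma_g\le24P(g)$.

Given $N_g$, the examples in $g$ are i.i.d. from $\mathcal D(\cdot\mid g)$. Apply Lemma 1(b) to the loss class on these examples, with confidence parameter $\delta/|\mathcal G_0|$. This gives $\mathcal H_g\subseteq\mathcal H$ with $\log|\mathcal H_g|\le d_H\operatorname{Log}(4n\gamma_g/d_H)$. With probability $1-\delta$, every kept group has
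$$\min_{h\in\mathcal H_g}R(h;g)\le\lambda_g+O(B_{\gamma_g}/n),\qquad\text{where }B_\gamma=d_H\operatorname{Log}(n\gamma/d_H)+\Gamma.\tag{8}$$

Define
$$A_\gamma=\{(g,h):g\text{ kept},\ \gamma_g=\gamma,\ h\in\mathcal H_g\},\qquad\kappa_\gamma(u)=d_H\operatorname{Log}\tfrac\gamma u+d_G\operatorname{Log}\tfrac1u+\operatorname{Log}\tfrac1\delta.$$
Run Algorithm 1 on the families $(A_\gamma,\sigma,C_1\kappa_\gamma(\sigma))$, for all powers of two $1/n\le\sigma\le\gamma\le1$ with $A_\gamma$ nonempty. Here $C_1$ is a large absolute constant. If there are no such families, return any predictor. For $\sigma=2^{-j}$ there are at most $j+1$ values of $\gamma$, so
$$\sum e^{-K}\le e^{-3}\delta\sum_{j\ge0}(j+1)2^{-j}\le\delta/2.$$

**Regularity.** Let $s=2^{-k}\sigma$. Partition the groups occurring in $A_\gamma$ into parts of diameter at most $s/8$, and choose one $\bar g$ from each part. For each $\bar g$, partition the loss class into parts of diameter at most $s/(2\gamma)$ in $L_1(\mathcal D(\cdot\mid\bar g))$. Since $P(\bar g)\le\gamma$, inequality (5) shows that the resulting parts of $A_\gamma$ have diameter at most $s$. By Lemma 1(a),
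$$\log N(A_\gamma,s)=O\big(d_G\operatorname{Log}(1/s)+d_H\operatorname{Log}(\gamma/s)\big)=O\big((k+1)\kappa_\gamma(\sigma)\big).$$
By (2),
$$\log|A_\gamma|\le d_G\operatorname{Log}(n/d_G)+d_H\operatorname{Log}(4n\gamma/d_H)=O\Big(\kappa_\gamma(\sigma)+\sqrt{n\sigma\kappa_\gamma(\sigma)}\Big).$$
So all the families are regular once $C_1$ is large enough.

**The bound.** Fix $g\in\mathcal G$. The claim is trivial when $P(g)$ is at most a constant times $\Gamma/n$. Otherwise its representative $g_0$ is kept, and $\gamma=\gamma_{g_0}$ is within a constant factor of $P(g)$. Put $B=B_\gamma$. The claim is again trivial if $B/n>\gamma$, so assume $B/n\le\gamma$.

By (3) and (8), some $h\in\mathcal H_{g_0}$ has $R(h;g_0)\le\lambda_g+O(B/n)$. Let $\sigma$ be the least power of two that is at least $\max\{R(h;g_0),B/n\}$. Then
$$1/n\le\sigma\le\gamma,\qquad\sigma=O(\lambda_g+B/n),\qquad\kappa_\gamma(\sigma)\le\kappa_\gamma(B/n)\le B.$$
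Theorem 2, together with (3) and (4), gives
$$R(Q;g)\le\lambda_g+O\Big(\sqrt{\lambda_g\kappa_\gamma(\lambda_g)/n}+B/n\Big).$$
Divide by $P(g)$ and use $\gamma=O(P(g))$. ∎

### B.4 Proof of Corollary 5

Write $\Lambda=K(P(g))$. By (1),
$$L_g\operatorname{Log}(1/L_g)\le1\qquad\text{and}\qquad L_g\operatorname{Log}(1/\lambda_g)\le\operatorname{Log}(1/P(g)).$$
By (2) with $\sigma=P(g)$,
$$d_H\operatorname{Log}(n_g/d_H)+\Gamma=O\big(\Lambda+\sqrt{n_g\Lambda}\big).\tag{9}$$
The excess is therefore $O(\sqrt{\Lambda/n_g}+\Lambda/n_g)$. It is also at most $1$, so it is $O(\sqrt{\Lambda/n_g})$. The second claim follows from $P(g)\operatorname{Log}(1/P(g))\le1$. ∎

## C Missing proofs from Section 4

### C.1 Proof of Lemma 6

Let $p=P(\omega)$, and let $q$ be the common value of $q(x)$ on $\omega$. If $p=0$ or $q\in\{0,1\}$, the risk is almost surely unchanged, and we take $Z_\omega=0$.

Otherwise let $\beta=\mathbb E[y\mid\omega]$. Exchanging the two labels replaces $(U,q)$ by $(1-U,1-q)$ in distribution, so we may assume $\beta\ge0$. Let $I$ indicate that $f=-1$ on $\omega$, and let $W=\mathbb EI$. Then
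$$R(Q;\omega)=\frac{p(1-\beta)}2+p\beta(1-q),\qquad R(f;\omega)-R(Q;\omega)=p\beta\big(I-(1-q)\big).$$

**The error of the test.** Given $N$, the variable $U$ has a density $\varphi$. On the interval of length $2^{-N}\binom NT$ that corresponds to $T$, it equals $(1+\beta)^{N-T}(1-\beta)^T$. So $\varphi$ is nonincreasing, and
$$q^2\varphi(q)\le\Big(\int_0^1\sqrt\varphi\Big)^2=\Big(\frac{1+\sqrt{1-\beta^2}}2\Big)^N\le(1-\beta^2/4)^N.$$
Let $W_N=\int_q^1\varphi$. Monotonicity gives both $W_N\le1-q$ and $W_N\le(1-q)\varphi(q)$. Multiplying these and using the last display,
$$(qW_N)^2\le(1-q)^2(1-\beta^2/4)^N.$$
Hence $qW_N\le(1-q)(1-\beta^2/8)^N$. Averaging over $N\sim\mathrm{Poisson}(np/2)$ gives
$$W\le1-q\qquad\text{and}\qquad qW\le(1-q)e^{-t},\qquad\text{where }t=np\beta^2/16.\tag{10}$$

**The dominating variable.** Put
$$Z_\omega=p\beta\,\frac q{1-W}\,(I-W).$$
It has mean zero. If $I=1$, it equals $p\beta q$, which is the change in risk. If $I=0$, it is at least $-p\beta W\ge-p\beta(1-q)$, because $q\le1-W$. So $Z_\omega$ dominates the change in risk.

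For $k\ge2$ we have $\mathbb E|I-W|^k\le W(1-W)$, and hence $\mathbb E|Z_\omega|^k\le(p\beta)^kqW$. Expand the exponential, and use (10) and the inequality $e^x-1-x\le x^2e^x/2$ for $x\ge0$. This gives
$$\mathbb Ee^{sZ_\omega}\le1+\tfrac12(1-q)(sp\beta)^2e^{|s|p\beta-t}.\tag{11}$$

*Case $\beta\ge1/2$.* For $|s|\le n/64$ we have $|s|p\beta\le t/2$. Also $p\beta\le32t/n$ and $(1-q)p\beta\le R(Q;\omega)$. Since $te^{-t/2}\le1$, the right side of (11) is at most $1+16s^2R(Q;\omega)/n$.

*Case $\beta<1/2$.* Here $p\le4R(Q;\omega)$. Put $v=8s^2p/n$. Then $(sp\beta)^2=2tv$, and so $|s|p\beta\le t/2+v$. The right side of (11) is at most
$$1+ve^v\le e^{2v}\le\exp\big(64s^2R(Q;\omega)/n\big).\qquad∎$$

### C.2 Proof of Theorem 7

We may assume $\Gamma\le n/6$, since otherwise the claim is trivial. Then $\Pr(M>n)\le e^{-n/6}\le\delta$, so we may analyze the version in which all $M$ examples are available. In that version the data in different cells are independent, and so are the $Z_\omega$.

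Let $\tilde Q$ be the rounded classifier. Its risk on any set differs from that of $Q$ by at most $1/n$. For a union $S$ of cells, write $Z(S)=\sum_{\omega\subseteq S}Z_\omega$. By Lemma 6 and Chernoff's method, for any fixed choice of signs, with probability $1-e^{-t}$,
$$\sum_{\omega\subseteq S}\pm Z_\omega\le O\Big(\sqrt{R(\tilde Q;S)\,t/n}+t/n\Big).\tag{12}$$

Let $k_1$ be the largest integer with $2^{-k_1}\ge\Gamma/n$. For $0\le k\le k_1$, let $\mathcal C_k\subseteq\mathcal G_0$ be a $2^{-k}$-cover of $\mathcal G_0$ under $P$. By Lemma 1(a), we can take $\log|\mathcal C_k|=O(d_G(k+1))$. Put
$$t_k=C\big(d_G(k+1)+\operatorname{Log}(1/\delta)\big)$$
for a large constant $C$. Since $2^{k_1}\le n/d_G$, we have $t_k=O(\Gamma)$. Thus $t_k/n=O(2^{-k})$.

Apply (12) to each member of $\mathcal C_k$, and to the symmetric difference of each pair in $\mathcal C_k\times\mathcal C_{k-1}$. By a union bound, with probability $1-\delta$, all $k\le k_1$, $g'\in\mathcal C_k$ and $g''\in\mathcal C_{k-1}$ satisfy
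$$Z(g')\le O\Big(\sqrt{R(\tilde Q;g')t_k/n}+t_k/n\Big),\qquad Z(g')-Z(g'')\le O\Big(\sqrt{P(g'\triangle g'')t_k/n}+t_k/n\Big).$$
The second inequality is needed only for $k\ge1$.

Fix $g\in\mathcal G$. By (3), there are $g^{(k)}\in\mathcal C_k$ with $P(g\triangle g^{(k)})=O(2^{-k})$. Let $k_0\le k_1$ be the largest index with $2^{-k_0}\ge R(Q;g)$. Then $R(\tilde Q;g^{(k_0)})=O(2^{-k_0})$. Telescoping gives
$$Z(g^{(k_1)})\le\sum_{k=k_0}^{k_1}O\Big(\sqrt{2^{-k}t_k/n}\Big)=O\Big(\sqrt{2^{-k_0}t_{k_0}/n}\Big).$$
If $k_0=k_1$, this is $O(\Gamma/n)$. Otherwise $R(Q;g)\le2^{-k_0}<2R(Q;g)$, and it has the order of the square-root term in the theorem. Finally, the domination in Lemma 6 gives
$$R(f;g)-R(Q;g)\le Z(g^{(k_1)})+O(\Gamma/n).\qquad∎$$

## D Missing proofs from Section 5

### D.1 Proof of Lemma 10

Fix $h_0\in V$. Given $h_1,\dots,h_i\in V$, define
$$u_i=h_0\vee\dots\vee h_i,\qquad l_i=h_0\wedge\dots\wedge h_i,\qquad E_i=g\cap\{u_i\ne l_i\}.$$
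At every point, the values of $u_i\vee h$ and $u_i\wedge h$ are those of $u_i$ and $h$ in some order. Therefore
$$R(u_i\vee h;g)+R(u_i\wedge h;g)=R(u_i;g)+R(h;g).$$
For $i<m$ and $h\in V$, the classifier $u_i\wedge h$ lies in $\mathcal F^{[m]}$, so its risk is at least $r$. Hence $R(u_{i+1};g)\le R(u_i;g)+\theta$. The same argument applies to $l_i$. On $E_i$, one of $u_i$ and $l_i$ is wrong, so for $i\le m$,
$$P(E_i)\le R(u_i;g)+R(l_i;g)\le2r+2(i+1)\theta\le b.$$

As long as it is possible and $i<m$, choose $h_{i+1}\in V$ that differs from $h_0$ on a subset of $g\setminus E_i$ of mass above $b/m$. Each choice increases $P(E_i)$ by more than $b/m$, so $m$ choices are impossible. The process stops at some $i<m$, and $E=E_i$ has the required properties. ∎

### D.2 Proof of Theorem 8

Put
$$D=d_H+d_G+\operatorname{Log}(1/\delta),\qquad\alpha=D/n,\qquad\xi=\alpha\operatorname{Log}(1/\alpha).$$
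Since $K_n\ge D$, we may assume that $\alpha$ is below a small absolute constant. We first construct a randomized $Q$ with
$$R(Q;g)\le\lambda_g+O\big(\sqrt{\lambda_gK(\lambda_g)/n}+K_n/n\big)\quad\text{for all }g\in\mathcal G.\tag{13}$$

Apply Lemma 1(b) on the first block to obtain $\mathcal G_0\subseteq\mathcal G$ and $\mathcal H_0\subseteq\mathcal H$. By (1), both have log-cardinality at most $n\xi$. With probability $1-2\delta$, both approximate their classes within $O(\xi)$. We run Algorithm 1 once, on the union of the two lists of families below.

**Step 1: families for small $\lambda_g$.** For each $g\in\mathcal G_0$, apply Theorem 9 with confidence parameter $\delta/|\mathcal G_0|$ to the $N_g$ examples of the second block that lie in $g$. Call the result $f_g$; it is arbitrary if $N_g=0$. By Lemma 1(c), with probability $1-\delta$ each $g\in\mathcal G_0$ has either $P(g)=O(\Gamma/n)$ or $nP(g)\le3N_g$. So with probability $1-2\delta$,
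$$R(f_g;g)\le\lambda_g+O\big(\sqrt{\lambda_gK_n/n}+K_n/n\big)\quad\text{for all }g\in\mathcal G_0.$$
The first list consists of the families of Corollary 3 for the experts $(g,f_g)$. By that corollary and (3),
$$R(Q;g)\le\lambda_g+O\big(\sqrt{\lambda_gK_n/n}+K_n/n\big)\quad\text{for all }g\in\mathcal G.\tag{14}$$
If $\lambda_g=0$, this is (13). If $0<\lambda_g\le\alpha^{1/6}$, then (1) gives
$$d_G\operatorname{Log}(n/d_G)\le d_G\operatorname{Log}(1/\alpha)+d_G\operatorname{Log}(D/d_G)\le6d_G\operatorname{Log}(1/\lambda_g)+D.$$
So $K_n=O(K(\lambda_g))$, and (13) again follows.

**Step 2: families for large $\lambda_g$.** For each power of two $\sigma\in[\alpha^{1/6},1]$, put $m=1/\sigma$ and $\tau=\sigma^2$. Let hats denote empirical values on the second block.

We have $\log|\mathcal H_0^{[m]}|=O(mn\xi)$, and there are at most $\operatorname{Log}(1/\alpha)$ values of $\sigma$. Apply Hoeffding's inequality and a union bound. With probability $1-\delta$, for all these $\sigma$, all $f\in\mathcal H_0^{[m]}$ and all $g,g'\in\mathcal G_0$,
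$$\max\big\{|\hat R(f;g)-R(f;g)|,\ |\hat P(g\triangle g')-P(g\triangle g')|\big\}\le O\big(\sqrt{\xi/\sigma}\big)\le\tau.\tag{15}$$
The last inequality holds because $\xi/\sigma^5\le\alpha^{1/6}\operatorname{Log}(1/\alpha)$ and $\alpha$ is small.

Let $\mathcal C_\sigma$ be a maximal subset of $\mathcal G_0$ with pairwise $\hat P$-distances above $\tau$. For $\bar g\in\mathcal C_\sigma$, let $\bar f$ minimize $\hat R(\cdot;\bar g)$ over $\mathcal H_0^{[m]}$. Define
$$\mathcal B=\{g\in\mathcal G_0:\hat P(g\triangle\bar g)\le\tau\},\qquad V=\{h\in\mathcal H_0:\hat R(h;\bar g)\le\hat R(\bar f;\bar g)+6\tau\},$$
and put $A_{\sigma,\bar g}=\mathcal B\times(V\cup\{\bar f\})$.

The second list consists of the families $(A_{\sigma,\bar g},\sigma,C_1K(\sigma))$. By Lemma 1(a), $\log|\mathcal C_\sigma|=O(d_G\operatorname{Log}(1/\sigma))$. So this list has $\sum e^{-K}\le\delta/2$ when the constant $C_1$ is large.

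**Step 3: a good expert.** Fix $g\in\mathcal G$ with $\lambda_g>\alpha^{1/6}$. There are $g_0\in\mathcal G_0$ and $h\in\mathcal H_0$ with
$$P(g\triangle g_0)=O(\xi)\qquad\text{and}\qquad R(h;g_0)\le\lambda_g+O(\xi).$$
Let $\sigma$ be the least power of two that is at least $\max\{\lambda_g,R(h;g_0)\}$. Then $\alpha^{1/6}<\lambda_g\le\sigma\le1$ and $\sigma=O(\lambda_g)$. Since $\sqrt{\sigma\alpha}\ge\alpha^{7/12}$,
$$\xi=O(\sqrt{\sigma\alpha})=O\big(\sqrt{\sigma K(\sigma)/n}\big).\tag{16}$$

Choose $\bar g\in\mathcal C_\sigma$ whose set $\mathcal B$ contains $g_0$. By (15), every member of $\mathcal B$ is within $2\tau$ of $\bar g$ under $P$. If $h\notin V$, then (15) gives $R(h;\bar g)>R(\bar f;\bar g)+4\tau$, and so $R(\bar f;g_0)\le R(h;g_0)$. In either case, $A_{\sigma,\bar g}$ contains an expert $(g_0,h')$ with
$$R(h';g_0)\le R(h;g_0)\le\sigma.$$

**Step 4: this family is regular.** We have $\log|A_{\sigma,\bar g}|=O(n\xi)$, so (R2) follows from (16) when $C_1$ is large.

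For (R1), let $r$ be the minimum of $R(\cdot;\bar g)$ over $\mathcal H_0^{[m]}$. Then $r\le R(h;\bar g)\le\sigma+2\tau\le3\sigma$. By (15), every member of $V$ has risk at most $r+8\tau$ on $\bar g$. Lemma 10 gives $E\subseteq\bar g$ with $P(E)\le38\sigma$, such that any two members of $V$ differ on a subset of $\bar g\setminus E$ of mass at most $76\tau$. If $V$ is empty, take $E$ empty.

Let $s=2^{-k}\sigma$. In the partitions of $V\cup\{\bar f\}$ below, $\bar f$ forms a part of its own.

- *Suppose $s\ge200\tau$.* Partition $V$ so that two members of a part disagree with probability at most $s/(76\sigma)$ given $x\in E$. If $P(E)=0$, use one part. Leave $\mathcal B$ undivided. By (5), the resulting parts of $A_{\sigma,\bar g}$ have diameter at most $8\tau+76\tau+s/2\le s$. Lemma 1(a) gives $\log N(A_{\sigma,\bar g},s)=O(d_H(k+1))$.
- *Suppose $s<200\tau$.* Then $1/\sigma<200\cdot2^k$, so $1/s<200\cdot4^k$. Partition $\mathcal B$ and $V$ into parts of diameter at most $s/3$ under $P$. Apply (5) with $g_1$ as the reference set. This gives $\log N(A_{\sigma,\bar g},s)=O((d_G+d_H)\operatorname{Log}(1/s))=O(D(k+1))$.

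Since $D\le K(\sigma)$, (R1) holds when $C_1$ is large.

Theorem 2 now gives
$$R(Q;g)\le\lambda_g+O\big(\xi+\sqrt{\sigma K(\sigma)/n}+K(\sigma)/n\big).$$
We have $\sigma K(\sigma)=O(\lambda_gK(\lambda_g))$. Also $K(\sigma)\le K_n$, because $\sigma\ge d_G/n$. Together with (16), this proves (13) for the remaining groups.

**Step 5: rounding.** Apply Algorithm 2 to $Q$. By Theorem 7, the risk on $g$ increases by at most
$$O\Big(\sqrt{R(Q;g)K(R(Q;g))/n}+K_n/n\Big).$$
By (14), $R(Q;g)=O(\lambda_g+K_n/n)$. So (4) shows that the increase has the order of the error term in (13). Dividing by $P(g)$ completes the proof. ∎

### D.3 Proof of Theorem 11

Put $\lambda=\gamma L$ and $\psi_n=\sqrt{\lambda K(\lambda)/n}+K_n/n$. We must force $R(f;g)-\lambda_g\ge c\min\{\gamma,\psi_n\}$.

**Poisson sampling.** Let $n'=8(n+\operatorname{Log}(1/\delta))$. A sample of size $\mathrm{Poisson}(n')$ has fewer than $n$ examples with probability at most $e^{-n'/8}\le\delta$. Moreover,
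$$\min\{\gamma,\psi_{n'}\}\ge\min\{\gamma,\psi_n\}/16.$$
Indeed, either $n'\le16n$, or $\operatorname{Log}(1/\delta)/n'\ge1/16$. It therefore suffices to force excess $c\min\{\gamma,\psi_{n'}\}$ with probability $2\delta$ against learners that receive a Poisson sample. From now on we write $n$ for $n'$.

**The distributions.** Take integers $d,N\ge1$, a mass $T\in(0,\gamma]$ with $NT\le1/2$, and a bias $\beta\in(0,1]$. The domain consists of:

- a point $x_{\rm in}$ of mass $\gamma-T$;
- points $(i,j)$ for $1\le i\le d$ and $0\le j\le N$, each of mass $T/d$;
- a point $x_{\rm out}$ with the remaining mass $1-\gamma-NT\ge0$.

Call $(i,j)$ *unknown* if $j\ge1$. Its label has mean $\beta b_{ij}$, where the $b_{ij}$ are independent uniform signs. All other points have label $+1$. For $J\in\{0,\dots,N\}^d$, the group
$$g_J=\{x_{\rm in}\}\cup\{(i,J_i):1\le i\le d\}$$
has mass $\gamma$. We bound the failure probability on average over the signs. Some fixed choice of signs then attains the bound.

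Say that $f$ is *wrong* at an unknown point if it predicts $-b_{ij}$ there with probability at least $1/2$. Each wrong point contributes at least $T\beta/(2d)$ to the excess over the Bayes classifier, and no point contributes a negative amount.

Given the sample and the learner's randomness, the signs are independent. The conditional probability of being wrong at $(i,j)$ is at least the smaller of the two posterior probabilities of $b_{ij}$. These minima depend only on the label counts at their own points, so they are i.i.d. Their mean is
$$w=\tfrac12\sum\min\{P_+,P_-\}\ge\tfrac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac14\exp\Big(-\frac{2nT}d\big(1-\sqrt{1-\beta^2}\big)\Big)\ge\tfrac14e^{-2nT\beta^2/d}.$$
Here $P_\pm$ are the laws of the pair of Poisson label counts under the two signs, and the first inequality is Cauchy–Schwarz. Hence the indicators of being wrong stochastically dominate independent $\mathrm{Bernoulli}(w)$ variables.

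**The classes.** We use three constructions. Each has a budget $B$, and we require $2nT\beta^2\le B$, so that $w\ge\frac14e^{-B/d}$. We also use the fact that a variable in $[0,1]$ with mean at least $a$ is at least $a/2$ with probability at least $a/2$.

(a) Take $d=d_H$, $N=1$ and $B=d_H$. Let $\mathcal G=\{g_{(1,\dots,1)}\}$. Let $\mathcal H$ consist of all classifiers equal to $+1$ off the unknown points; its VC dimension is $d$. Since $w\ge1/(4e)$, with constant probability $f$ is wrong at a constant fraction of the unknown points.

(b) Use the same classes with $d=N=1$ and $B=\log(1/(8\delta))$. For small $\delta_0$, we have $B\ge\frac12\operatorname{Log}(1/\delta)$. Now $f$ is wrong at the unknown point with probability at least $w\ge2\delta$.

(c) Take $d=d_G$, $N=\lfloor1/(2T)\rfloor\ge1/(4T)$ and $B=d\operatorname{Log}(1/T)$. Let $\mathcal G$ consist of all $g_J$. A shattered set contains neither $x_{\rm in}$ nor $x_{\rm out}$, and it has at most one point in each row $i$. So $\mathcal G$ has VC dimension at most $d$. Let $\mathcal H=\{h_+,h_-\}$, where $h_\pm$ equals $\pm1$ on the unknown points and $+1$ elsewhere.

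In this construction $w\ge T/(4e)$. In the dominated Bernoulli array, each row therefore contains a wrong point independently with probability at least $1-e^{-1/(16e)}$. So with constant probability, a constant fraction of the rows contain a wrong point. Choose one in each such row. At least half of the chosen points share a sign $s$. Let $J$ select those points, and set $J_i=0$ in all other rows. Then $h_s$ is Bayes optimal on $g_J$.

Take $\delta_0$ small enough. In each construction, with probability at least $2\delta$, some group $g$ of mass $\gamma$ satisfies
$$\lambda_g\le T(1-\beta)/2\qquad\text{and}\qquad R(f;g)-\lambda_g\ge c'T\beta,\tag{17}$$
where $c'>0$ is an absolute constant.

**The term $K_n/n$.** Take $\beta=1$, so that $\lambda_g=0$. In (a) and (b), take $T=\min\{\gamma,B/(2n)\}$. In (c), put $x=n/d$ and take $T=\min\{\gamma,\operatorname{Log}(x)/(4x)\}$.

The budget in (c) is respected because $\operatorname{Log}(1/T)\ge\frac12\operatorname{Log}x$. This is trivial for $x<1$. For $x\ge1$, it follows from $1/T\ge4x/\operatorname{Log}x\ge2\sqrt x$.

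By (17), the best of the three constructions forces excess $\Omega(\min\{\gamma,K_n/n\})$.

**The square-root term.** Suppose $\lambda>0$, and take $T=\lambda$. Choose the construction with the largest budget, so that $B\ge K(\lambda)/6$.

If $B\le2n\lambda$, take $\beta=\sqrt{B/(2n\lambda)}$. Then (17) gives $L_g\le L$ and excess $\Omega(\sqrt{\lambda K(\lambda)/n})$.

If $B>2n\lambda$, we claim that $\sqrt{\lambda K(\lambda)/n}\le K_n/n$, so that the bound for the term $K_n/n$ already suffices. When $\lambda\ge d_G/n$, we have $n\lambda<B\le K(\lambda)\le K_n$, which gives the claim. When $\lambda<d_G/n$, (1) gives $\lambda K(\lambda)\le(d_G/n)K_n\le K_n^2/n$.

Choosing the construction for the larger of the two terms proves the theorem. ∎

### D.4 Proof of Corollary 12

For the upper bound, apply Algorithm 2 to the predictor of Corollary 5. We have $R(Q;g)\le P(g)$. So Theorem 7, together with (1) and (9), shows that the excess conditional risk is still $O\big(\sqrt{K(P(g))/n_g}\big)$. When $P(g)\ge\gamma$, this is $O\big(\sqrt{K(\gamma)/(n\gamma)}\big)$.

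For the lower bound, apply Theorem 11 with $L=1/2$ and confidence parameter $2\delta$. ∎
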